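# Function Norms and Memorization in Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Function norm regularization penalizes an integral of a network, while the training loss sees only its values at $n$ points. A network may therefore evade the penalty by fitting the data with narrow spikes. We ask how many neurons this takes. For the weighted $L_2$ norm the answer is $O(n)$. The same holds for the weighted Sobolev norm with two hidden layers in dimension $d\ge3$. With one hidden layer, the Sobolev norm is much harder to evade. We determine the Rademacher complexity of ReLU networks of width $m$, unit Sobolev norm and unrestricted weights, up to constants, for all $m$ and $n$ in every fixed dimension $d\ge2$. For inputs with bounded density, $d\ge3$ and $m\le n^d$, it is $\sqrt{m^{1-2/d}/n}$. As a consequence, the regularizer works far into the overparameterized regime and then fails, at width $n^{d/(d-2)}$. Below this width it satisfies an oracle inequality. Above it, the trained network fits the training set and converges to the zero function. We also obtain the exact order for sums of $m$ arbitrary ridge functions, which gives a guarantee for every Lipschitz activation.

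## 1 Introduction

Weight decay depends on how a function is parameterized. Rannen Triki, Berman and Blaschko [15] proposed to penalize the function itself, through a weighted $L_2$ or Sobolev norm estimated by sampling. If such a penalty can replace weight decay, it should control generalization with no bound on the weights.

Over all functions it cannot. Points have zero Sobolev capacity in dimension $d\ge2$, so gradient penalties degenerate into spikes at the labeled examples [12]. A network, however, has to build each spike from neurons, and a neuron in a single hidden layer bends the function along an entire hyperplane. This suggests a question about the regularizers of [15]: *how large must a network be before it can evade them?*

Existing bounds do not answer it. Parameter counting [1] ignores the penalty and is vacuous once the width $m$ exceeds the sample size $n$. Bounds based on the weights do not apply, since Sobolev norms do not control the weights, even after reparameterization [7]. The closest results are laws of robustness, which bound from below the Lipschitz constant needed to fit noise [2, 3]. Shmalo [18] recently proved such a law, up to a logarithm, for shallow ReLU networks with arbitrary weights. His proof bounds each kink by the Lipschitz constant, a step that fails for the Sobolev norm, and his bound is at most of constant order when $m\ge n$. Dohmatob [5] gives Sobolev lower bounds in the random feature and tangent kernel regimes. Bernstein inequalities are known for networks with prescribed hidden parameters, with constants that depend on their geometry [9]. In our problem the hidden parameters depend on the data and may be arbitrarily close to each other.

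In this work, we answer the question up to constants in fixed dimension. We first isolate the one case in which spikes are expensive (Section 2). We then compute the complexity of the Sobolev ball of shallow networks (Section 3), and derive a generalization bound and a matching failure result (Section 4). The main tool is a polynomial cutoff that equals one at every neuron and has small integral. It replaces all assumptions on the size and separation of the weights.

## 2 Weighted norms and narrow spikes

Fix $d\ge2$ and $0<\rho<1$. Let $B$ be the closed unit ball of $\mathbb R^d$, $B_\rho$ the ball of radius $\rho$, and $\mu$ the uniform probability measure on $B$. The training pairs $(x_j,y_j)$, $j\le n$, are i.i.d., and the input distribution $P$ is supported in $B_\rho$. We call $P$ *diffuse* if $P\le p_1\mu$ for a constant $p_1$. For a loss $\ell\ge0$, the risk and empirical risk are
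$$\mathcal R(f)=\mathbb E\,\ell(f(x),y),\qquad \hat{\mathcal R}(f)=\frac1n\sum_j\ell(f(x_j),y_j).$$

The sampling distribution $Q$ has a density that is at least $q_0>0$ on $B$. This density, and the densities of $w\cdot x$ for all unit vectors $w$, are at most $q_1$. Every nondegenerate Gaussian qualifies. The notation $\lesssim$ and $\asymp$ hides constants that depend only on $d,\rho,q_0,q_1$ and, for diffuse $P$, on $p_1$.

We study the weighted Sobolev norm of [15] and its objective,
$$\|f\|_Q^2=\mathbb E_{x\sim Q}\big[f(x)^2+|\nabla f(x)|^2\big],\qquad \hat{\mathcal R}(f)+\lambda\|f\|_Q^2. \tag{1}$$
Fresh samples from $Q$ give unbiased estimates of this objective.

**Definition 1.** With $\sigma(t)=\max(t,0)$, let $\mathcal N_m$ be the set of functions
$$f(x)=a+v\cdot x+\sum_{i=1}^m c_i\,\sigma(w_i\cdot x-b_i),\qquad |w_i|=1,$$
with arbitrary real parameters. Let $\mathcal G_m\supset\mathcal N_m$ be obtained by replacing the $i$th neuron with $g_i(w_i\cdot x)$, where $g_i$ is any locally Lipschitz function. Only functions of finite norm are considered.

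**Lemma 1.** *Any labels on $n$ distinct points can be interpolated*

1. *by a network in $\mathcal N_{3n}$ of arbitrarily small $L_2(Q)$ norm;*
2. *if $d\ge3$, by a ReLU network with two hidden layers, $(2d+1)n$ neurons and arbitrarily small norm $\|\cdot\|_Q$.*

*Proof.* Choose $w$ so that the numbers $w\cdot x_j$ are distinct. For small $\varepsilon$, both
$$\sum_jy_j\,\sigma\big(1-|w\cdot(x-x_j)|/\varepsilon\big)\quad\text{and}\quad\sum_jy_j\,\sigma\big(1-\|x-x_j\|_1/\varepsilon\big)$$
interpolate. Each term of the first sum is a combination of three neurons. The respective squared norms are $O(\varepsilon)$ and $O(\varepsilon^{d-2})$. ∎

In the first example, the variance of $f^2$ under $Q$ also tends to zero. For diffuse $P$ and a Lipschitz loss, the risk tends to $\mathcal R(0)$. Thus the two moment constraints in [15, Proposition 2] cannot by themselves guarantee generalization of the trained network. The case left open by Lemma 1 is the Sobolev norm with one hidden layer.

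## 3 Effective dimension of the Sobolev ball

**Definition 2.** For $\mathcal F\in\{\mathcal N_m,\mathcal G_m\}$ and independent uniform signs $\xi_j$, let
$$Z=\sup_{f\in\mathcal F,\ \|f\|_Q\le1}\ \sum_{j=1}^n\xi_jf(x_j),\qquad D_n(\mathcal F)=\frac{\mathbb EZ^2}{n}.$$

We call $D_n$ the *effective dimension*, because for a linear space with the $L_2(P)$ norm the same formula gives its dimension. For $R\ge1$, put $\Delta(R)=R^{d-2}$ if $d\ge3$, and $\Delta(R)=1+\log R$ if $d=2$.

**Proposition 1.** *For all $m,n\ge1$ the following hold.*

*(a) For every $P$,*
$$D_n(\mathcal G_m)\asymp\Delta\big(m^{1/(d-1)}\big).$$

*(b) For diffuse $P$,*
$$D_n(\mathcal N_m)\asymp\Delta\Big(\max\big\{m^{1/d},\,(m/n)^{1/(d-1)}\big\}\Big).$$

*Both lower bounds hold conditionally on any sample in $B_\rho$.*

The proof is in Sections A and B of the supplementary material. By the Kahane–Khintchine inequality, applied conditionally on the sample, the Rademacher complexity $\mathbb EZ/n$ has order $\sqrt{D_n/n}$ in both cases. Part (b) reads
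$$D_n(\mathcal N_m)\asymp\begin{cases}1+\log m,& d=2,\\ m^{1-2/d},& d\ge3,\ m\le n^d,\\ (m/n)^{1-1/(d-1)},& d\ge3,\ m\ge n^d.\end{cases}$$
The middle line is also the order obtained from a fixed uniform mesh with $m$ nodes. In this range, the freedom to adapt the hidden layer to the data gains only a constant factor.

Taking $n=1$ gives a substitute for the Sobolev embedding theorem.

**Corollary 1.** *For every $x\in B_\rho$, and for both $\mathcal F=\mathcal N_m$ and $\mathcal F=\mathcal G_m$,*
$$\sup_{f\in\mathcal F,\ \|f\|_Q\le1}f(x)^2\asymp\Delta\big(m^{1/(d-1)}\big).$$

The exponent $1/(d-1)$ is familiar from approximation by ridge functions [10], and Corollary 1 is close in spirit to the lower bounds for radial targets in [8]. Part (b) also has to account for the biases, which no count of directions can do.

## 4 Generalization bound and memorization

**Proposition 2.** *Let $\ell$ be $K$-Lipschitz in its first argument, with $\mathcal R(0)<\infty$, and let $\mathcal F\in\{\mathcal N_m,\mathcal G_m\}$. For every $\lambda>0$,*
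$$\mathbb E\sup_{f\in\mathcal F}\big[\mathcal R(f)-\hat{\mathcal R}(f)-\lambda\|f\|_Q^2\big]\le\frac{K^2D_n(\mathcal F)}{\lambda n}.$$
*In particular, if $\hat f$ minimizes the objective (1) over $\mathcal F$ to within $\eta$, then*
$$\mathbb E\,\mathcal R(\hat f)\le\inf_{f\in\mathcal F}\big[\mathcal R(f)+\lambda\|f\|_Q^2\big]+\eta+\frac{K^2D_n(\mathcal F)}{\lambda n}.$$

*Proof.* The contraction principle remains valid when a sign-independent term is added inside the supremum [11]. Symmetrization and contraction therefore bound the first expectation by
$$\mathbb E\sup_f\Big[\frac{2K}n\sum_j\xi_jf(x_j)-\lambda\|f\|_Q^2\Big]\le\mathbb E\sup_{t\ge0}\Big[\frac{2KZt}{n}-\lambda t^2\Big]=\frac{K^2\,\mathbb EZ^2}{\lambda n^2}.$$
For the second claim, apply the first to $\hat f$ and compare its objective with that of a fixed $f$. ∎

For fixed $\lambda$ and $d\ge3$, the last term vanishes for every Lipschitz activation and every $P$ when $m=o(n^{(d-1)/(d-2)})$. For $d=2$ it suffices that $\log m=o(n)$. The next result, proved in Section C, shows how a wider network evades the penalty.

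**Proposition 3.** *Let $P$ be diffuse, $|y|\le1$, and $m\ge\max(n,2d+3)$. There is a randomized construction of $f\in\mathcal N_m$ from the training set such that*
$$\mathbb E\,\frac1n\sum_j(f(x_j)-y_j)^2\lesssim\frac nm+\frac1{m^{1-1/d}},\qquad \mathbb E\|f\|_Q^2\lesssim\frac n{m^{1-2/d}}.$$

**Corollary 2 (Critical width).** *Let $d\ge3$, let $P$ be diffuse, and let $|y|\le1$. Suppose $\ell$ is Lipschitz in its first argument and $\ell(y,y)=0$. Fix $\lambda>0$, and let $\hat f$ minimize (1) over $\mathcal N_m$ to within $o(1)$ as $n\to\infty$.*

1. *If $m/n^{d/(d-2)}\to0$, then $\mathbb E\,\mathcal R(\hat f)\le\inf_{f\in\mathcal N_m}[\mathcal R(f)+\lambda\|f\|_Q^2]+o(1)$.*
2. *If $m/n^{d/(d-2)}\to\infty$, then $\mathbb E\,\hat{\mathcal R}(\hat f)\to0$, $\ \mathbb E\|\hat f\|_Q^2\to0$ and $\mathbb E\,\mathcal R(\hat f)\to\mathcal R(0)$.*

*Proof.* Since $d/(d-2)\le d$, the first claim follows from Propositions 1(b) and 2. In the second case, Proposition 3 shows that the expected infimum of (1) tends to zero, so both of its terms do. Finally, $|\mathcal R(f)-\mathcal R(0)|\le K\|f\|_{L_1(P)}\lesssim K\|f\|_Q$. ∎

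Above the critical width the network thus learns nothing, even from noiseless labels. We can also give the exact cost of fitting noise.

**Corollary 3 (Price of memorization).** *Let $d\ge3$, let $P$ be diffuse, and let the labels be uniform signs independent of the inputs. There is a constant $C$ such that, for $Cn\le m\le n^d$, with probability at least $0.9$,*
$$\inf\Big\{\|f\|_Q^2:\ f\in\mathcal N_m,\ \frac1n\sum_j(f(x_j)-y_j)^2\le\frac12\Big\}\asymp\frac n{m^{1-2/d}}.$$

*Proof.* The upper bound follows from Proposition 3 and Markov's inequality. Expanding the square shows that every feasible $f$ has $\sum_jy_jf(x_j)\ge n/4$. Taking $\xi_j=y_j$ gives $\|f\|_Q\ge n/(4Z)$, and $Z^2\le50nD_n(\mathcal N_m)$ with probability at least $0.98$. ∎

## 5 Discussion and Conclusions

The strength of a function norm penalty depends on the architecture as much as on the norm. With one hidden layer, the Sobolev penalty controls networks that have far more neurons than training points, with no bound on their weights. It fails at width $n^{d/(d-2)}$, whereas a second hidden layer defeats it with $O(n)$ neurons.

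Our constants depend on $d$, so the results do not address dimensions that grow with $n$. They concern near-minimizers of (1), and we make no claim about gradient descent trajectories. For a particular smooth activation such as tanh, Proposition 1(a) gives an upper bound whose sharpness we have not determined.

---

# Function Norms and Memorization in Shallow Networks: Supplementary Material

*Section A proves the upper bounds in Proposition 1. Section B proves the lower bounds. Section C constructs the memorizing network of Proposition 3.*

## A Upper bounds on the effective dimension

### A.1 Definitions

Write $dw$ for the uniform probability measure on $S^{d-1}$. Under $\mu$, the variable $w\cdot x$ has density $\omega(t)\propto(1-t^2)^{(d-1)/2}$. Let $C_k$ be the orthonormal polynomials for $\omega$, which are normalized Gegenbauer polynomials of index $d/2$.

Let $V_k\subset L_2(\mu)$ be the space of polynomials of degree at most $k$ that are orthogonal to all lower degrees. Let $f_k$ be the projection of $f$ onto $V_k$. Let $\mathcal P_k$ consist of the restrictions to $S^{d-1}$ of polynomials of degree at most $k$ and parity $(-1)^k$. Its dimension is $N_k\asymp(k+1)^{d-1}$. We use the following classical facts [13, 6].

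**(F1)** The projection of $g(w\cdot x)$ onto $V_k$ is $\langle g,C_k\rangle_\omega C_k(w\cdot x)$. Moreover,
$$\int C_k(w\cdot x)C_k(w'\cdot x)\,d\mu(x)=C_k(w\cdot w')/C_k(1).$$

**(F2)** The reproducing kernel of $\mathcal P_k$ in $L_2(dw)$ is $N_kC_k(w\cdot w')/C_k(1)$.

**(F3)** The function $\varphi_k(w)=\int f(x)C_k(w\cdot x)\,d\mu(x)$ lies in $\mathcal P_k$, and
$$f_k(x)=N_k\int\varphi_k(w)C_k(w\cdot x)\,dw,\qquad\|f_k\|^2_{L_2(\mu)}=N_k\|\varphi_k\|_2^2.$$

**(F4)** The operator $-\operatorname{div}((I-xx^\top)\nabla)$ acts on $V_k$ as multiplication by $k(k+d)$. Its Dirichlet form is at most $\int|\nabla f|^2d\mu$, so Bessel's inequality gives
$$\sum_k(k+1)^2\|f_k\|^2_{L_2(\mu)}\lesssim\|f\|_Q^2.$$

To handle the biases, put $\tilde\omega(b)=(1-b^2)^2\omega(b)$, with orthonormal polynomials $\tilde C_j$. For $k\ge2$ let
$$\gamma_k=[(k-1)k(k+d)(k+d+1)]^{-1/2}\asymp k^{-2}.$$
Applying the Gegenbauer differential equation twice gives $(\tilde\omega C_k'')''=\gamma_k^{-2}\omega C_k$ and $C_k''=\gamma_k^{-1}\tilde C_{k-2}$. The functions
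$$e_j(b)=\big(\pi\sqrt{1-b^2}\,\tilde\omega(b)\big)^{1/2}\tilde C_j(b)$$
are orthonormal for the arcsine probability measure $\alpha(db)=db/(\pi\sqrt{1-b^2})$. Two integrations by parts give, for $|b|<1$ and $k\ge2$,
$$\langle\sigma(\cdot-b),C_k\rangle_\omega=\gamma_k\tilde\omega(b)\tilde C_{k-2}(b)=\kappa(b)\,\gamma_ke_{k-2}(b), \tag{2}$$
where $\kappa$ does not depend on $k$. The standard Gegenbauer estimates [19, §7.33] are
$$\sup_{[-1,1]}|e_j|\lesssim1,\qquad\sup_{[-\rho,\rho]}|C_k|\lesssim1,\qquad\sup_{[-1,1]}|C_k|\lesssim(k+1)^{d/2}. \tag{3}$$

The parameter space of a neuron is $S^{d-1}\times[-1,1]$. We write its points as $z=(w,b)$ and give it the probability measure $dz=dw\,\alpha(db)$.

### A.2 Two polynomial constructions

Since the data lie strictly inside $B$, we can lower the degree of $C_k$ by a constant factor at little cost.

**Lemma 2.** *There are $c\in(0,1)$ and polynomials $A_k$, of parity $(-1)^k$ and degree at most $(1-c)k$, such that $A_0=A_1=0$ and $\sup_{[-\rho,\rho]}|C_k-A_k|\lesssim e^{-ck}$.*

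*Proof.* Let $E_s\subset\mathbb C$ be the filled ellipse with semi-axes $(s\pm s^{-1})/2$. Since $\rho<1$, some $s\in(1,2)$ satisfies $\rho E_2\subset E_s$. By (3) and Bernstein's growth bound for polynomials, $|C_k|\lesssim(k+1)^{d/2}s^k$ on $E_s$. Hence the $l$th Chebyshev coefficient of $t\mapsto C_k(\rho t)$ is $\lesssim(k+1)^{d/2}s^k2^{-l}$.

For $k\ge2$, discard the terms with $l>(1-c)k$ and undo the scaling. Parity is preserved. The error is $\lesssim(k+1)^{d/2}(s2^{c-1})^k$, which is $\lesssim e^{-ck}$ for small enough $c$. ∎

The next lemma supplies the cutoff. Its formula is the signal-space correlation function of the MUSIC algorithm [17], which is used in [4] to interpolate the support of a measure.

**Lemma 3.** *Let $r\ge0$ be an integer and let $(w_i,b_i)$, $i\le m$, be any points of the parameter space. There is a polynomial $\chi(w,b)$, of degree at most $2r$ in each of $w$ and $b$, that satisfies on the parameter space*
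$$0\le\chi\le1,\qquad\chi(-w,-b)=\chi(w,b),\qquad\chi(w_i,b_i)=1,\qquad\int\chi\,dz\lesssim\frac m{(r+1)^d}.$$
*There is also such a polynomial depending on $w$ alone, with the last bound replaced by $m/(r+1)^{d-1}$.*

*Proof.* Put $b=\cos t$ and work on $X=S^{d-1}\times(\mathbb R/2\pi\mathbb Z)$ with its uniform probability measure. Let $W$ be spanned by products of polynomials in $w$ and trigonometric polynomials in $t$, each of degree at most $r$. Then $\dim W\asymp(r+1)^d$. Rotations act transitively on $X$ and preserve $W$. The reproducing kernel $k_\zeta$ of $W$ therefore satisfies $\|k_\zeta\|^2=\dim W$ at every $\zeta\in X$.

Let $E$ be the orbit of the points $(w_i,\arccos b_i)$ under the maps $(w,t)\mapsto(w,-t)$ and $(w,t)\mapsto(-w,t+\pi)$. Then $|E|\le4m$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{k_\zeta:\zeta\in E\}$, and let $(u_l)$ be an orthonormal basis of this span. Define
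$$\chi(\zeta)=\frac{\|\Pi k_\zeta\|^2}{\dim W}=\frac1{\dim W}\sum_lu_l(\zeta)^2.$$
The first expression shows that $0\le\chi\le1$, that $\chi=1$ on $E$, and that $\chi$ is invariant under both maps. The second gives the degree bound and $\int\chi\le4m/\dim W$. Being even in $t$, the function $\chi$ is a polynomial in $b$.

For the last claim, use $X=S^{d-1}$ and $E=\{\pm w_i\}$. ∎

### A.3 Localizing a frequency band

For $R\in\{2,4,8,\dots\}$ and $x\in B_\rho$, define
$$f^R(x)=\sum_{R\le k<2R}N_k\int\varphi_k(w)A_k(w\cdot x)\,dw,\qquad f^0(x)=\sum_{k\ge0}N_k\int\varphi_k(w)(C_k-A_k)(w\cdot x)\,dw,$$
$$a_R(x;z)=R^{3/2}\sum_{R\le k<2R}\gamma_kA_k(w\cdot x)e_{k-2}(b).$$
Let $I_R=\{k\ge2:R/2\le k\le3R\}$ and $\varepsilon_R(f)^2=\sum_{k\in I_R}k^2\|f_k\|^2_{L_2(\mu)}$. By (F4),
$$\sum_R\varepsilon_R(f)^2\lesssim\|f\|_Q^2. \tag{4}$$
By (3) and Lemma 2, uniformly in $x\in B_\rho$ and $z=(w,b)$,
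$$|a_R(x;z)|\lesssim R^{1/2},\qquad\int a_R(x;w,b')^2\,\alpha(db')\lesssim1,\qquad\int_{B_\rho}a_R(x';z)^2\,d\mu(x')\lesssim1. \tag{5}$$
For the third bound, replace $A_k$ by $C_k$, which changes $a_R$ by $O(R^{1/2}e^{-cR})$. Then use the orthonormality of the functions $C_k(w\cdot x')$ in $L_2(\mu)$.

**Lemma 4.** *For $f\in\mathcal G_m$ there is a function $H$ with $\|H\|_{L_2(dz)}\lesssim R^{d/2-1}\varepsilon_R(f)$ such that*
$$f^R(x)=\int a_R(x;z)\,\chi(z)H(z)\,dz\qquad\text{for all }x\in B_\rho. \tag{6}$$
*Here $\chi$ takes values in $[0,1]$ and can be chosen in any of the following ways:*

1. *$\chi=1$;*
2. *$\chi$ depends on $w$ alone and $\int\chi\,dz\lesssim m/R^{d-1}$;*
3. *if $f\in\mathcal N_m$, then $\int\chi\,dz\lesssim m/R^d$.*

*Proof.* Set
$$H(w,b)=R^{-3/2}\sum_{k\in I_R}N_k\gamma_k^{-1}\varphi_k(w)e_{k-2}(b).$$
By (F3),
$$\|H\|_2^2=R^{-3}\sum_{k\in I_R}N_k\gamma_k^{-2}\|f_k\|^2_{L_2(\mu)}\lesssim R^{d-2}\varepsilon_R(f)^2.$$
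Call $u$ *admissible* if $u(w,b)=\sum_{k\in I_R}\gamma_kp_k(w)e_{k-2}(b)$ with $p_k\in\mathcal P_k$. For such $u$,
$$R^{3/2}\int Hu\,dz=\sum_{k\in I_R}N_k\langle\varphi_k,p_k\rangle. \tag{7}$$
The function $u=a_R(x;\cdot)$ is admissible, and (7) gives (6) with $\chi=1$.

Now write $f$ as an affine function plus $\sum_ig_i(w_i\cdot x)$. By (F1) and (F2), the right side of (7) equals
$$\sum_i\sum_{k\in I_R}\langle g_i,C_k\rangle_\omega\,p_k(w_i).$$
It therefore depends only on the restrictions $u(w_i,\cdot)$. If $f\in\mathcal N_m$, we may drop the neurons with $|b_i|\ge1$, which are affine on $B$. By (2), the sum then equals
$$\sum_ic_i\,\kappa(b_i)\,u(w_i,b_i),$$
and depends only on the values of $u$ at the neurons.

Take $r=\lfloor cR/4\rfloor$, so that $r+1\gtrsim R$, and take the corresponding cutoff $\chi$ from Lemma 3. For $u=a_R(x;\cdot)$, the functions $u$ and $\chi u$ agree wherever the right side of (7) depends on them. It remains to check that $\chi u$ is admissible.

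Multiplication by a polynomial of degree at most $2r$ in $b$ sends $e_{k-2}$ to a combination of the $e_{k'-2}$ with $k'\ge2$ and $|k'-k|\le2r$. For $R\le k<2R$, all these $k'$ lie in $I_R$. The contribution of the $k$th term of $u$ to the coefficient of $e_{k'-2}$ is a polynomial in $w$ of degree at most
$$(1-c)k+2r\le k-2r\le k'.$$
Both $u$ and $\chi$ are invariant under $(w,b)\mapsto(-w,-b)$, so this coefficient has parity $(-1)^{k'}$. It therefore lies in $\mathcal P_{k'}$. Hence $\int H\chi u\,dz=\int Hu\,dz$, which is (6). ∎

The second choice of $\chi$, together with (5) and Cauchy–Schwarz, gives $\sup_{B_\rho}|f^R|\lesssim(m/R)^{1/2}\|f\|_Q$. The series defining $f^0$ converges uniformly by Lemma 2. Since $\sum_kf_k=f$ in $L_2(\mu)$ and $f$ is continuous, we conclude that
$$f=f^0+\sum_Rf^R\quad\text{uniformly on }B_\rho. \tag{8}$$

### A.4 Proof of the upper bounds in Proposition 1

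Let $R_*$ be the argument of $\Delta$ in the claim being proved. By (F3) and Cauchy–Schwarz, $|\sum_j\xi_jf^0(x_j)|\le\|f\|_{L_2(\mu)}Z_0$, where
$$Z_0^2=\sum_kN_k\int\Big(\sum_j\xi_j(C_k-A_k)(w\cdot x_j)\Big)^2dw.$$
Lemma 2 gives $\mathbb EZ_0^2\lesssim n$.

Put $U_R(z)=\sum_j\xi_ja_R(x_j;z)$. By Lemma 4,
$$\Big|\sum_j\xi_jf^R(x_j)\Big|\lesssim R^{d/2-1}\varepsilon_R(f)\,\|\chi U_R\|_2.$$
For each $R$ we will choose $\chi$ so that $\|\chi U_R\|_2^2\lesssim Y_R$, with $Y_R$ independent of $f$. Then (4), (8) and Cauchy–Schwarz give
$$Z^2\lesssim Z_0^2+\sum_RR^{d-2}Y_R. \tag{9}$$

**Low frequencies.** For $R\le R_*$, take $\chi=1$ and $Y_R=\|U_R\|_2^2$. By (5), $\mathbb EY_R\lesssim n$. These terms contribute $\lesssim n\Delta(R_*)$ to the expectation of (9).

**High frequencies, part (b).** For $R>R_*$, use the third choice of $\chi$. Since $0\le\chi\le1$, Hölder's inequality allows
$$Y_R=(m/R^d)^{1-1/d}\,\|U_R\|_{L_{2d}(dz)}^2.$$
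Rosenthal's inequality [16] states that independent centered variables satisfy
$$\mathbb E\Big|\sum_j X_j\Big|^{2d}\lesssim\Big(\sum_j\mathbb EX_j^2\Big)^d+\sum_j\mathbb E|X_j|^{2d}.$$
Because $P$ is diffuse, (5) gives $\mathbb E\,a_R(x;z)^2\lesssim1$ and $\mathbb E\,a_R(x;z)^{2d}\lesssim R^{d-1}$. Thus $\mathbb E\,U_R(z)^{2d}\lesssim n^d+nR^{d-1}$ for every $z$. By Jensen's inequality and the definition of $R_*$,
$$\mathbb EY_R\lesssim n\Big[\Big(\frac m{R^d}\Big)^{1-1/d}+\Big(\frac m{nR^{d-1}}\Big)^{1-1/d}\Big]\lesssim n\Big(\frac{R_*}R\Big)^{(d-1)(1-1/d)}. \tag{10}$$

**High frequencies, part (a).** Use the second choice of $\chi$, and put
$$T_R(w)=\int U_R(w,b)^2\alpha(db)=R^3\sum_{R\le k<2R}\gamma_k^2\Big(\sum_j\xi_jA_k(w\cdot x_j)\Big)^2.$$
The $A_k$ are uniformly bounded on $[-\rho,\rho]$. Minkowski's and Khintchine's inequalities therefore give $(\mathbb E\,T_R(w)^d)^{1/d}\lesssim n$ for any $P$. Hölder's inequality allows $Y_R=(m/R^{d-1})^{1-1/d}\|T_R\|_{L_d(dw)}$. So $\mathbb EY_R$ again satisfies the final bound in (10).

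**Summation.** Since $(d-1)(1-1/d)=d-2+1/d$, in both cases
$$\sum_{R>R_*}R^{d-2}\,\mathbb EY_R\lesssim nR_*^{d-2}\sum_{R>R_*}(R_*/R)^{1/d}\lesssim n\Delta(R_*).$$
Together with (9), this proves $\mathbb EZ^2\lesssim n\Delta(R_*)$. ∎

## B Lower bounds on the effective dimension

### B.1 Definitions

Let $\psi$ be the function with $\|\psi\|_{L_2(\mathbb R)}=1$ whose Fourier transform is a positive multiple of $\sin^{2d+2}(\tau/2)/\tau^2$. It is a multiple of the $d$-fold second difference of the hat function. Hence it is even, supported in $[-d-1,d+1]$, and a combination of $2d+3$ ReLU neurons. Also $\psi(0)>0$, because $\hat\psi\ge0$. Put
$$\Theta(x)=\int\psi(w\cdot x)\,dw,\qquad\Phi(x)=\int(\psi*\psi)(w\cdot x)\,dw.$$
Then $\Phi(0)=1$. Fourier inversion in polar coordinates gives
$$\hat\Theta(\zeta)\propto\hat\psi(|\zeta|)|\zeta|^{1-d},\qquad\hat\Phi(\zeta)\propto\hat\psi(|\zeta|)^2|\zeta|^{1-d}.$$
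Since $\hat\psi(\tau)\lesssim\min(\tau^{2d},\tau^{-2})$, both $\Theta$ and $\Phi$ lie in $H^1(\mathbb R^d)$, and $(1+|\zeta|)\hat\Phi(\zeta)$ is bounded.

Write $\|\cdot\|_{(0)}$ for the $L_2(Q)$ norm and $\|\cdot\|_{(1)}$ for $\|\cdot\|_Q$. For $R\ge1$ and $s\in\{0,1\}$, the assumptions on $Q$ give
$$\|x\mapsto\psi(R(w\cdot x-b))\|_{(s)}^2\lesssim R^{2s-1},\qquad\|\Theta(R(\cdot-x))\|_{(s)}^2+\|\Phi(R(\cdot-x))\|_{(s)}^2\lesssim R^{2s-d}. \tag{11}$$

We now form a random feature kernel, in the manner of [14]. Draw independent uniform $w_i\in S^{d-1}$ and $b_i\in[-d-2,d+2]$ for $i\le M$. Put $\beta=2d+4$ and
$$h_i(x)=\psi(R(w_i\cdot x-b_i)),\qquad k(x,x')=\frac{\beta R}M\sum_{i=1}^Mh_i(x)h_i(x').$$
Every linear combination of the functions $k(x,\cdot)$ lies in $\mathcal N_{(2d+3)M}$. For $x\in B$, the range of $b_i$ contains all biases for which $h_i(x)\neq0$, and $\mathbb Eh_i(x)^2+\mathbb Eh_i(x)^4\lesssim1/R$. Integration over $b_i$, independence and (11) give
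$$\mathbb E\,k(x,\cdot)=\Phi(R(\cdot-x)),\qquad\mathbb E\|k(x,\cdot)-\mathbb E\,k(x,\cdot)\|_{(s)}^2\lesssim\frac{R^{2s}}M,\qquad\operatorname{var}k(x,x)\lesssim\frac RM. \tag{12}$$

### B.2 Proof of the lower bounds in Proposition 1

Fix any sample in $B_\rho$. Suppose $k_1,\dots,k_n$ are random functions, independent of the signs, such that $f=\sum_j\xi_jk_j$ always lies in $\mathcal F$. Suppose also that $\mathbb E\,k_j(x_j)=A>0$ and $\mathbb E\|k_j\|_Q^2\le V$ for every $j$. Averaging over the signs removes all cross terms, so
$$nA=\mathbb E\sum_j\xi_jf(x_j)\le\mathbb E\big[Z\|f\|_Q\big]\le(\mathbb EZ^2)^{1/2}(nV)^{1/2}.$$
Thus
$$\mathbb EZ^2/n\ge A^2/V. \tag{13}$$
The constant function always gives $\mathbb EZ^2/n\ge1$. This covers the cases below in which $M$ or $J$ would be zero.

**Shared hyperplanes, $d\ge3$.** Take $M=\lfloor m/(2d+3)\rfloor$, $R=M^{1/d}$ and $k_j=k(x_j,\cdot)$. By (11) and (12), we have $A=1$ and $V\lesssim R^2/M+R^{2-d}=2R^{2-d}$. So (13) gives the lower bound $m^{1-2/d}$ for $\mathcal N_m$.

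**Hyperplanes through the data, $d\ge3$.** For $R=M^{1/(d-1)}$ and independent uniform $w_i$, take
$$k_j(x)=\frac1M\sum_{i=1}^M\psi(Rw_i\cdot(x-x_j)).$$
Its mean is $\Theta(R(\cdot-x_j))$. Here $A=\psi(0)$, and (11) gives $V\lesssim R/M+R^{2-d}=2R^{2-d}$. The function $f$ lies in both $\mathcal G_M$ and $\mathcal N_{(2d+3)Mn}$. Taking $M=m$ proves the lower bound in (a). Taking $M=\lfloor m/((2d+3)n)\rfloor$ completes the lower bound in (b).

**The plane.** For $d=2$, both claimed orders are $1+\log m$, so it suffices to treat $\mathcal N_m$. Let $J$ be the largest integer with $7J4^J\le m$. Let $k_j$ be the sum of $J$ independent kernels $k(x_j,\cdot)$, with $M=4^J$ and $R=2^l$ for $0\le l<J$. Then $f\in\mathcal N_m$ and $A=J$. By (12), the total variance of $k_j$ in $\|\cdot\|_Q$ is $O(1)$.

The mean of $k_j$ is a translate of $\sum_l\Phi(2^l\cdot)$, whose $L_2(\mathbb R^2)$ norm is $O(1)$. By Plancherel's theorem, the squared $L_2(\mathbb R^2)$ norm of its gradient is a constant times
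$$\int_0^\infty\Big(\sum_{l<J}g(\tau/2^l)\Big)^2\frac{d\tau}\tau,\qquad g(\tau)=\tau\hat\psi(\tau)^2\lesssim\min(\tau,\tau^{-1}).$$
The inner sum is uniformly bounded, and each summand has the same finite integral against $d\tau/\tau$. Hence $V\lesssim J$, and (13) gives $\mathbb EZ^2/n\gtrsim J\asymp1+\log m$. ∎

## C Proof of Proposition 3

Take $M=\lfloor m/(2d+3)\rfloor\asymp m$ and $R=M^{1/d}$. Draw the kernel $k$ of Section B.1 independently of the data, and set
$$f=\sum_{l=1}^ny_l\,k(x_l,\cdot)\in\mathcal N_m.$$
By (11) and (12), $\mathbb E\|k(x,\cdot)\|_{(s)}^2\lesssim R^{2s}/M$ for every $x\in B$.

The labels need not be centered, so we must also bound the mean of a summand. Let $F(x)$ be $\mathbb E[y\mid x]$ times the Lebesgue density of $P$. Then $\|F\|_{L_2(\mathbb R^d)}\lesssim1$. Conditionally on the hyperplanes, the summands of $f$ are independent with mean
$$T=\frac{\beta R}M\sum_{i=1}^M\langle F,h_i\rangle\,h_i,$$
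where the inner product is that of $L_2(\mathbb R^d)$.

We have $\mathbb ET=F*\Phi(R\,\cdot)$. Since $(1+|\zeta|)\hat\Phi(\zeta)$ is bounded, Plancherel's theorem gives $\|\mathbb ET\|_{(s)}^2\lesssim R^{2s-2d}$ and
$$\mathbb E\langle F,h_i\rangle^2=\frac1{\beta R}\langle F,F*\Phi(R\,\cdot)\rangle\lesssim R^{-1-d}.$$
With (11), it follows that
$$\mathbb E\|T\|_{(s)}^2\lesssim R^{2s-2d}+\frac{R^2}M\,R^{-1-d}R^{2s-1}\lesssim\frac{R^{2s}}{M^2}.$$
Using $n\lesssim M$, we obtain, for every $S\subset\{1,\dots,n\}$,
$$\mathbb E\Big\|\sum_{l\in S}y_lk(x_l,\cdot)\Big\|_{(s)}^2\lesssim R^{2s}\Big(\frac nM+\frac{n^2}{M^2}\Big)\lesssim\frac{nR^{2s}}M. \tag{14}$$
The case $s=1$ is the claimed norm bound.

For the training error, write
$$f(x_j)-y_j=y_j\big(k(x_j,x_j)-1\big)+\sum_{l\ne j}y_lk(x_l,x_j).$$
By (12), the first term has second moment $\lesssim R/M$. The function $\sum_{l\ne j}y_lk(x_l,\cdot)$ is independent of $x_j$, and $P\lesssim Q$. So (14) with $s=0$ bounds the second moment of the second term by a constant times $n/M$. Since $R/M\asymp m^{1/d-1}$, the proposition follows. ∎
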